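# A short proof of strong convergence of an inertial cyclic algorithm for split equality problems in Hilbert spaces, under corrected parameter conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Batra, Chugh, Kumar, Suwais, Almanasra and Mlaiki proposed an inertial cyclic viscosity algorithm for a split equality problem involving finitely many variational inequalities for inverse strongly monotone mappings, countably many maximal monotone inclusions, and finitely many demicontractive operators with the demiclosedness property. We give a short, self-contained proof that the algorithm converges strongly when a solution exists, and we identify the limit. The published parameter conditions contradict one another, so we prove the theorem under a consistent weakening of them, together with one bound on the relaxation parameters that the original proof uses without stating. Examples show why these corrections are needed. The proof selects a single subsequence by an elementary argument, which replaces the usual two cases and handles the cyclic control at the same time.

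**Mathematics Subject Classification:** 47J25; 47H09; 47H05; 49J40

**Keywords:** Split equality problems; Variational inequalities; Variational inclusions; Demicontractive operators; Cyclic control; Viscosity approximation

## 1 Introduction

Let $Q$ be a closed convex subset of a real Hilbert space $H$ and let $L:H\to H$. The variational inequality problem asks for a point of
$$\mathrm{VIP}(Q,L)=\{q\in Q:\langle Lq,y-q\rangle\ge0\text{ for all }y\in Q\}.$$
The split feasibility problem of Censor and Elfving [1] links constraints in two spaces by a linear operator. In Moudafi's split equality problem [2], the link is an equation $Ax=By$. Chang et al. [3] took the constraints to be countable families of inclusions. Step sizes that avoid operator norms were developed by López et al. [4] and Zhao [5].

In 2024, Batra et al. [6] combined these problems with cyclically treated fixed point constraints. Their algorithm uses inertia [7] and viscosity approximation [8], and their main result [6, Theorem 3.4] asserts its strong convergence. The proof uses Xu's lemma [9] and the two-case method of Maingé [10].

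Saejung and Yotkaew [11] and He and Yang [12] packaged that method into lemmas on real sequences; see also Aoyama and Kohsaka [13] and Cegielski [14] for theorems on sequences of operators. The two lemmas test the residual at a single step along a subsequence, whereas a cyclic method needs the residuals over a whole cycle. Blocks of consecutive residuals were used by Cegielski and Zalas [15] and by Gibali, Reich and Zalas [16], under regularity assumptions that are not available here.

The setting of [6], which we keep throughout, is as follows.

- $H_1,H_2,H_3$ are real Hilbert spaces, $Q_1\subset H_1$ and $Q_2\subset H_2$ are closed and convex, and $A:H_1\to H_3$, $B:H_2\to H_3$ are nonzero bounded linear operators.
- $L_j^x:H_1\to H_1$ and $L_j^y:H_2\to H_2$, $1\le j\le M$, are inverse strongly monotone with constants $\bar c^x$ and $\bar c^y$.
- $K_i:H_1\to2^{H_1}$ and $T_i:H_2\to2^{H_2}$, $i\ge1$, are maximal monotone.
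- $S_1,\dots,S_N:H_1\to H_1$ are $\kappa$-demicontractive, $U_1,\dots,U_P:H_2\to H_2$ are $\phi$-demicontractive, and all $I-S_l$ and $I-U_l$ are demiclosed at zero.

The solution set $\Gamma$ consists of the pairs $(x,y)$ with $Ax=By$ and
$$
\begin{aligned}
x&\in\bigcap_{l=1}^N\mathrm{Fix}(S_l)\cap\bigcap_{i=1}^\infty K_i^{-1}(0)\cap\bigcap_{j=1}^M\mathrm{VIP}(Q_1,L_j^x),\\
y&\in\bigcap_{l=1}^P\mathrm{Fix}(U_l)\cap\bigcap_{i=1}^\infty T_i^{-1}(0)\cap\bigcap_{j=1}^M\mathrm{VIP}(Q_2,L_j^y).
\end{aligned}\tag{1.1}
$$

Read literally, [6, Theorem 3.4] is vacuous. For example, its viscosity parameters must both tend to zero and stay above a positive constant. We prove strong convergence when $\Gamma\neq\emptyset$ under the consistent conditions (C1)–(C4) of Section 3. These repeat or weaken the printed conditions, except for one missing bound without which the conclusion is false. Remark 3.5 gives the exact comparison. No assumption on the spaces or operators is added.

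## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $t^+=\max\{t,0\}$. Apart from basic facts on weak convergence and Banach's contraction principle, we use two textbook results [17].

- For nonempty closed convex $Q$, $f=P_Qw$ if and only if $f\in Q$ and $\langle w-f,y-f\rangle\le0$ for all $y\in Q$.
- For maximal monotone $K$ and $\theta>0$, the resolvent $J_\theta^K=(I+\theta K)^{-1}$ is single-valued and everywhere defined, and its fixed point set is $K^{-1}(0)$.

**Definition 2.1** Let $V:H\to H$.

(i) $V$ is *$\kappa$-demicontractive*, $0\le\kappa<1$, if $\|Vu-p\|^2\le\|u-p\|^2+\kappa\|Vu-u\|^2$ for all $u\in H$ and $p\in\mathrm{Fix}(V)$.

(ii) $V$ is *$c$-inverse strongly monotone* ($c$-ism), $c>0$, if $\langle Vu-Vv,u-v\rangle\ge c\|Vu-Vv\|^2$ for all $u,v\in H$.

(iii) $I-V$ is *demiclosed at zero* if $u_k\rightharpoonup q$ and $Vu_k-u_k\to0$ imply $Vq=q$.

The first lemma is the source of the simplification.

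**Lemma 2.2** *Let $s_n,d_n\ge0$, let $\{\xi_n\}$ be bounded above, and let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that*
$$s_{n+1}+d_n\le(1-\alpha_n)s_n+\alpha_n\xi_n\qquad(n\ge1).\tag{2.1}$$
*Then there are indices $n_1<n_2<\cdots$ such that*
$$\limsup_n s_n\le\liminf_k\xi_{n_k}\qquad\text{and}\qquad\lim_k d_{n_k-m}=0\quad\text{for every integer }m\ge0.$$

*Proof* By induction $s_n\le\max\{s_1,\sup_l\xi_l\}$, so $\ell=\limsup s_n$ is finite. Let $b<\ell$. Whenever $\min\{s_{n+1},\xi_n\}\le b$, we have
$$(s_{n+1}-b)^+\le(1-\alpha_n)(s_n-b)^+,$$
because either the left side is zero or (2.1) applies with $\xi_n\le b$. This cannot hold for all large $n$, since $\sum\alpha_n=\infty$ would then give $\ell\le b$. Hence we can choose increasing indices $n_k$ with
$$\min\{s_{n_k+1},\xi_{n_k}\}>\ell-1/k.$$
Thus $\liminf\xi_{n_k}\ge\ell$ and $s_{n_k+1}\to\ell$.

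By (2.1), $s_{n+1}+d_n\le s_n+o(1)$. Since $\limsup s_n=\ell$, the relation $s_{n_k-m+1}\to\ell$ forces both $s_{n_k-m}\to\ell$ and $d_{n_k-m}\to0$. Induction on $m$ completes the proof. □

The next four facts are standard. We include their proofs.

**Lemma 2.3**

(i) *If $L$ is $c$-ism, $w_k\rightharpoonup q$ and $Lw_k\to v$, then $Lq=v$.*

(ii) *If $J$ is a resolvent, then $I-J$ is $1$-ism, and $\|Jg-p\|^2\le\|g-p\|^2-\|Jg-g\|^2$ for $g\in H$ and $p\in\mathrm{Fix}(J)$.*

(iii) *If $V$ is $\kappa$-demicontractive, $p\in\mathrm{Fix}(V)$ and $0\le a\le1-\kappa$, then $\|(1-a)u+aVu-p\|\le\|u-p\|$ for all $u\in H$.*

(iv) *Let $z=\sum_{l\ge0}\omega_lv_l$ be a convex combination of a bounded sequence, and put $R=\sum_l\omega_l\|v_l-v_0\|^2$. Then, for all $p\in H$,*
$$\|z-v_0\|^2\le(1-\omega_0)R,\qquad\|z-p\|^2\le\sum_l\omega_l\|v_l-p\|^2-\omega_0R.$$

*Proof* (i) We have $c\|Lw_k-Lq\|^2\le\langle Lw_k-Lq,w_k-q\rangle\to0$.

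(ii) Monotonicity gives $\langle(I-J)u-(I-J)v,Ju-Jv\rangle\ge0$, which is the first claim. Taking $u=g$, $v=p$ and expanding $\|(g-Jg)+(Jg-p)\|^2$ gives the second.

(iii) The square of the left side is
$$(1-a)\|u-p\|^2+a\|Vu-p\|^2-a(1-a)\|Vu-u\|^2\le\|u-p\|^2-a(1-\kappa-a)\|Vu-u\|^2.$$

(iv) The first bound is the Cauchy–Schwarz inequality. The quantity $\sum_l\omega_l\|v_l-y\|^2-\|z-y\|^2$ does not depend on $y$. Comparing $y=p$ with $y=v_0$ gives the second bound. □

**Lemma 2.4** *Let $Q$ be closed and convex, let $L_1,\dots,L_M$ be $c$-ism, and let $p\in\bigcap_j\mathrm{VIP}(Q,L_j)$. Let $b_j>0$ with $\sum b_j=1$, and let $\nu_k\in(0,2c]$ with $0<\liminf\nu_k\le\limsup\nu_k<2c$. For $w_k\in H$ put*
$$f_k=P_Q\Big(w_k-\nu_k\sum_jb_jL_jw_k\Big),\qquad D_k=\|w_k-p\|^2-\|f_k-p\|^2.$$
*Then $D_k\ge0$. If $D_k\to0$, then $w_k-f_k\to0$. If in addition $w_k\rightharpoonup q$, then $q\in\bigcap_j\mathrm{VIP}(Q,L_j)$.*

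*Proof* We suppress $k$ and put $e_j=L_jw-L_jp$. The projection inequality and inverse strong monotonicity give, respectively,
$$
\begin{gathered}
D=\|w-f\|^2+2\langle w-f,f-p\rangle\ge\|w-f\|^2+2\nu\sum_jb_j\langle L_jw,f-p\rangle,\\
\langle L_jw,f-p\rangle\ge\langle L_jp,f-p\rangle+c\|e_j\|^2-\langle e_j,w-f\rangle.
\end{gathered}
$$
Completing the square, we obtain
$$D\ge\sum_jb_j\Big(\|w-f-\nu e_j\|^2+\nu(2c-\nu)\|e_j\|^2+2\nu\langle L_jp,f-p\rangle\Big).$$
All terms on the right are nonnegative. So $D_k\ge0$, and $D_k\to0$ implies
$$L_jw_k\to L_jp,\qquad w_k-f_k\to0,\qquad\langle L_jp,f_k-p\rangle\to0.$$
If also $w_k\rightharpoonup q$, then $f_k\rightharpoonup q$, so $q\in Q$ and $\langle L_jp,q-p\rangle=0$. By Lemma 2.3(i), $L_jq=L_jp$. Hence $\langle L_jq,y-q\rangle=\langle L_jp,y-p\rangle\ge0$ for all $y\in Q$. □

## 3 Main results

Assume the setting of Section 1, with $\Gamma\ne\emptyset$. Let $\psi_1,\psi_2$ be contractions of $H_1,H_2$ with constant $\lambda\in[0,1)$, and let $\theta_i>0$ and $\epsilon>0$. Write $S_{[n]}=S_{(n\bmod N)+1}$ and $U_{[n]}=U_{(n\bmod P)+1}$. The parameters satisfy:

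**(C1)** $\sigma_n\in(0,1)$, $\sigma_n\to0$, $\sum\sigma_n=\infty$, and $0\le\tau_n=o(\sigma_n)$.

**(C2)** $b_j^x>0$, $\sum_jb_j^x=1$, $\nu_n^x\in(0,2\bar c^x]$, and $0<\liminf\nu_n^x\le\limsup\nu_n^x<2\bar c^x$; likewise with $y$ in place of $x$.

**(C3)** $\delta_n,\mu_n,\eta_{n,i}\ge0$ and $\delta_n+\mu_n+\sum_i\eta_{n,i}=1$. Moreover $\liminf\delta_n>0$, $\liminf\mu_n>0$, and $\liminf_n\eta_{n,i}>0$ for each $i$.

**(C4)** $0\le a_n\le1-\max\{\kappa,\phi\}$ and $\liminf a_n>0$.

**Algorithm 3.1** Write $z_n=(x_n,y_n)$ in the Hilbert space $H=H_1\times H_2$, and take any $z_0,z_1$. For $n\ge1$ choose $\gamma_n\ge0$ with
$$\gamma_n\|z_n-z_{n-1}\|\le\tau_n(1+\|z_n-z_{n-1}\|),\tag{3.1}$$
and compute
$$
\begin{aligned}
w_n&=x_n+\gamma_n(x_n-x_{n-1}),\qquad t_n=y_n+\gamma_n(y_n-y_{n-1}),\\
f_n^x&=P_{Q_1}\Big(I-\nu_n^x\sum_jb_j^xL_j^x\Big)w_n,\qquad h_n=\sigma_n\psi_1(x_n)+(1-\sigma_n)f_n^x,\\
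f_n^y&=P_{Q_2}\Big(I-\nu_n^y\sum_jb_j^yL_j^y\Big)t_n,\qquad v_n=\sigma_n\psi_2(y_n)+(1-\sigma_n)f_n^y,\\
x_{n+1}&=\delta_nh_n+\mu_n\big((1-a_n)h_n+a_nS_{[n]}h_n\big)+\sum_i\eta_{n,i}J_{\theta_i}^{K_i}\big(h_n-\rho_nA^*(Ah_n-Bv_n)\big),\\
y_{n+1}&=\delta_nv_n+\mu_n\big((1-a_n)v_n+a_nU_{[n]}v_n\big)+\sum_i\eta_{n,i}J_{\theta_i}^{T_i}\big(v_n+\rho_nB^*(Ah_n-Bv_n)\big).
\end{aligned}
$$
If $Ah_n\ne Bv_n$, the step size satisfies
$$\epsilon\le\rho_n\le\frac{2\|Ah_n-Bv_n\|^2}{\|A^*(Ah_n-Bv_n)\|^2+\|B^*(Ah_n-Bv_n)\|^2}.\tag{3.2}$$
Otherwise $\rho_n$ has no effect, and we take $\rho_n=\epsilon$.

As is usual for split equality problems, we work in the product space. Put
$$G(x,y)=Ax-By,\quad\psi=\psi_1\times\psi_2,\quad V_n=S_{[n]}\times U_{[n]},\quad J_i=J_{\theta_i}^{K_i}\times J_{\theta_i}^{T_i},$$
$$\bar z_n=(w_n,t_n),\quad f_n=(f_n^x,f_n^y),\quad u_n=(h_n,v_n),\quad g_n=u_n-\rho_nG^*Gu_n.$$
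Then $\psi$ is a $\lambda$-contraction, $V_n$ is $\max\{\kappa,\phi\}$-demicontractive, $J_i$ is a resolvent of $K_i\times T_i$, and
$$
\begin{aligned}
u_n&=\sigma_n\psi z_n+(1-\sigma_n)f_n,\\
z_{n+1}&=\delta_nu_n+\mu_n\big((1-a_n)u_n+a_nV_nu_n\big)+\sum_i\eta_{n,i}J_ig_n.
\end{aligned}\tag{3.3}
$$

*Remark 3.2* (i) The algorithm is well defined. Let $p\in\Gamma$. The denominator in (3.2) is $\|G^*Gu_n\|^2$, which is nonzero because $\langle G^*Gu_n,u_n-p\rangle=\|Gu_n\|^2\neq0$. The range in (3.2) is nonempty whenever $\epsilon\le2/\|G\|^2$. The series in (3.3) converges because $\|J_ig_n-p\|\le\|g_n-p\|$.

(ii) The set $\Gamma$ is closed and convex. Indeed, by Lemmas 2.3 and 2.4, each set in (1.1) is the fixed point set of a map $F$ with $\|Fu-q\|\le\|u-q\|$ for all $u$ and all $q\in\mathrm{Fix}(F)$. In $H_1$ these maps are $\kappa I+(1-\kappa)S_l$, $J_{\theta_i}^{K_i}$ and $P_{Q_1}(I-\bar c^xL_j^x)$, and similarly in $H_2$. For such a map,
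$$\mathrm{Fix}(F)=\bigcap_u\{q:\|Fu-q\|^2\le\|u-q\|^2\},$$
and each of these inequalities is affine in $q$. Consequently $P_\Gamma\psi$ is a well-defined contraction and has a unique fixed point.

**Lemma 3.3** *Let $p\in\Gamma$ and $E_n=\|u_n-p\|^2-\|z_{n+1}-p\|^2$. Then $E_n\ge0$. Along any subsequence on which $E_n\to0$, we have*
$$z_{n+1}-u_n\to0\qquad\text{and}\qquad V_nu_n-u_n\to0.$$
*If in addition $u_n\rightharpoonup q$ along that subsequence, then $Gq=0$ and $J_iq=q$ for all $i$.*

*Proof* Since $Gp=0$, (3.2) gives
$$\|g_n-p\|^2=\|u_n-p\|^2-\rho_n\big(2\|Gu_n\|^2-\rho_n\|G^*Gu_n\|^2\big)\le\|u_n-p\|^2.$$
Apply Lemma 2.3(iv) to the second line of (3.3), with $u_n$ as the zeroth vector, so that
$$R_n=\mu_na_n^2\|V_nu_n-u_n\|^2+\sum_i\eta_{n,i}\|J_ig_n-u_n\|^2.$$
Bounding the distances to $p$ by Lemma 2.3(ii) and (iii), we get
$$\|z_{n+1}-u_n\|^2\le R_n,\qquad\delta_nR_n+\sum_i\eta_{n,i}\|J_ig_n-g_n\|^2\le E_n.$$
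So $E_n\ge0$. Along a subsequence with $E_n\to0$, conditions (C3) and (C4) give the two stated limits, as well as $J_ig_n-u_n\to0$ and $J_ig_n-g_n\to0$ for each $i$. Hence
$$\epsilon\|G^*Gu_n\|\le\|g_n-u_n\|\to0.$$
If $u_n\rightharpoonup q$, then $G^*Gq=0$, so $Gq=0$. Also $g_n\rightharpoonup q$, and Lemma 2.3(i) applied to $I-J_i$ gives $J_iq=q$. □

**Theorem 3.4** *In the setting of Section 1, suppose that $\Gamma\ne\emptyset$ and that (C1)–(C4) hold. Then every sequence $\{(x_n,y_n)\}$ generated by Algorithm 3.1 converges strongly to the unique point $p\in\Gamma$ with $p=P_\Gamma\psi p$.*

*Proof* Put $r_n=\|z_n-p\|$ and $D_n=\|\bar z_n-p\|^2-\|f_n-p\|^2$, and let $E_n$ be as in Lemma 3.3. The number $D_n$ is the sum of the two nonnegative quantities of Lemma 2.4 for $H_1$ and $H_2$.

*Boundedness.* Since $D_n,E_n\ge0$, (3.1) and (3.3) give
$$r_{n+1}\le\|u_n-p\|\le\big(1-(1-\lambda)\sigma_n\big)r_n+\sigma_n\|\psi p-p\|+\tau_n(1+r_n+r_{n-1}).$$
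Choose $n_0\geq1$ with $\tau_n\le(1-\lambda)\sigma_n/4$ for $n\ge n_0$, and put
$$C=\max\{1,\ r_{n_0-1},\ r_{n_0},\ 4\|\psi p-p\|/(1-\lambda)\}.$$
If $n\ge n_0$ and $r_{n-1},r_n\le C$, the last two terms of the estimate total at most $(1-\lambda)\sigma_nC$, so $r_{n+1}\le C$. Thus $z_n,\bar z_n,f_n,u_n$ are bounded, and
$$\|\bar z_n-z_n\|=o(\sigma_n),\qquad u_n-f_n=\sigma_n(\psi z_n-f_n)\to0.\tag{3.4}$$

*The recursion.* By the inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ and convexity of the squared norm,
$$
\begin{aligned}
r_{n+1}^2+E_n=\|u_n-p\|^2
&\le\|\sigma_n(\psi z_n-\psi p)+(1-\sigma_n)(f_n-p)\|^2+2\sigma_n\langle\psi p-p,u_n-p\rangle\\
&\le\sigma_n\lambda^2r_n^2+(1-\sigma_n)\big(\|\bar z_n-p\|^2-D_n\big)+2\sigma_n\langle\psi p-p,u_n-p\rangle.
\end{aligned}
$$
By (3.4), $\|\bar z_n-p\|^2=r_n^2+o(\sigma_n)$. Hence (2.1) holds with
$$s_n=r_n^2,\quad d_n=(1-\sigma_n)D_n+E_n,\quad\alpha_n=(1-\lambda^2)\sigma_n,\quad\xi_n=\frac{2\langle\psi p-p,u_n-p\rangle}{1-\lambda^2}+o(1).$$

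*Passage to the limit.* Take $\{n_k\}$ from Lemma 2.2. After passing to a subsequence, we may assume that $u_{n_k}\rightharpoonup q$ and that $n_k$ is constant modulo $NP$.

Fix $m\ge0$. Along $n=n_k-m$, both $D_n$ and $E_n$ tend to zero. By (3.4) and Lemmas 2.4 and 3.3, the differences of neighbouring terms in the list
$$z_n,\quad\bar z_n,\quad f_n,\quad u_n,\quad z_{n+1}$$
tend to zero along these indices. The lists for $m$ and $m+1$ share the term $z_{n_k-m}$. So, by induction on $m$, all five terms converge weakly to the same $q$ for every $m$.

For $m=0$, Lemmas 2.4 and 3.3 show that $q$ solves all the variational inequalities and inclusions, and that $Gq=0$. For each $m$, the operator $V_{n_k-m}$ does not depend on $k$, so it fixes $q$ by Lemma 3.3 and demiclosedness. Every $S_l$ and every $U_l$ is a component of one of these operators. Therefore $q\in\Gamma$. Since $p=P_\Gamma\psi p$,
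$$\limsup_n\|z_n-p\|^2\le\lim_k\xi_{n_k}=\frac{2\langle\psi p-p,q-p\rangle}{1-\lambda^2}\le0.\qquad\square$$

*Remark 3.5* The update formulas in Algorithm 3.1 are those of [6]. The parameter conditions compare as follows.

(i) In [6], both $\sigma_n\ge\bar d>0$ and $\sigma_n\to0$ are required. We keep the latter. Keeping the former instead makes the conclusion false (Example 5.1(b)).

(ii) In [6], both $0<a<\nu_n^x\le2\bar c^x$ and $\sum\nu_n^x<\infty$ are required, and likewise for $y$. We keep the bounds and weaken summability to $\limsup\nu_n^x<2\bar c^x$. Keeping summability in place of the lower bound fails, and so does deleting summability without replacement (Example 5.1(c), (d)).

(iii) In [6], $\eta_{n,i}\ge\bar d>0$ is required for all $i$, although $\sum_i\eta_{n,i}\le1$. Condition (C3) lets the lower bound depend on $i$.

(iv) In [6], the upper bound on $a_n$ involves only $\phi$. The bound $a_n\le1-\kappa$ is used in [6, (3.28)] and cannot be omitted (Example 5.1(e)). It is our only addition.

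(v) The inertial rule of [6] gives $\gamma_n(\|x_n-x_{n-1}\|+\|y_n-y_{n-1}\|)^{1/2}\le\tau_n$. Hence $\gamma_n\|z_n-z_{n-1}\|\le\tau_n\|z_n-z_{n-1}\|^{1/2}$, which implies (3.1). So does the variant $\gamma_n\|z_n-z_{n-1}\|\le\tau_n$ used in [6, (3.26)]. We do not need the conditions $\gamma_n\le\beta<1$ and $\sum\tau_n<\infty$, or the margin $\epsilon$ at the upper end of (3.2).

*Remark 3.6* We compare the proof with earlier arguments.

(i) The proof in [6] has about a hundred numbered formulas. It splits according to whether $\{r_n\}$ is eventually decreasing, and it invokes the lemmas of Xu and Maingé, Opial's condition, a lemma on cyclic subsequences and a lemma on combining variational inequalities. None of these is invoked above. Moreover, its second case controls the residuals only at the selected indices and then refers to the first case, whose cyclic argument needs $x_{n+1}-x_n\to0$ along the whole sequence. Lemma 2.2 supplies the missing control of the neighbouring indices.

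(ii) The closest predecessors of Lemma 2.2 are the lemmas of [11, 12], which correspond to its case $m=0$. The product estimate in its proof is the familiar one behind Xu's lemma [9]. Our contribution is to select the indices by $\min\{s_{n+1},\xi_n\}$. This places $s_{n_k+1}$ at the upper limit, so all $m\ge0$ follow at once. Lemmas 2.4 and 3.3 are arrangements of standard quasi-nonexpansiveness estimates.

(iii) The idea of looking back over consecutive residuals appears in [15] and [16, Theorem 2.17]. The latter theorem assumes that vanishing residuals force the distance to the solution set to vanish. The treatment of cyclic control in [18, Section 6.2] likewise assumes bounded regularity of the operators and sets. Demiclosedness does not provide these properties in infinite dimensions, so those results do not replace the argument above.

## 4 Applications

**Intensity-modulated radiation therapy.** The treatment planning model in [6, Section 4] seeks intensities $x\in\bigcap_{l=1}^NX_l$ and $y\in\bigcap_{l=1}^PY_l$ that deliver equal doses, $Ax=By$. Suppose that the sets $X_l,Y_l$ are closed and convex and that such a pair exists.

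Take $S_l=P_{X_l}$, $U_l=P_{Y_l}$, $Q_1=H_1$, $Q_2=H_2$, and let all $L_j^x,L_j^y,K_i,T_i$ be zero. A projection is the resolvent of a normal cone. By Lemma 2.3(i) and (ii), it is $0$-demicontractive and has the required demiclosedness property. Under (C1)–(C4), Algorithm 3.1 therefore converges strongly to a feasible pair. If $\psi$ is constant, the limit is the feasible pair nearest to its value.

## 5 Numerical example

The following example can be computed by hand. It shows that (C1)–(C4) are consistent and justifies the corrections in Remark 3.5.

*Example 5.1* Let $H_1=Q_1=\mathbb R^2$ and $H_2=Q_2=H_3=\mathbb R$, with $M=2$ and $N=P=1$. For real numbers $\vartheta,\chi$, put
$$A(r,s)=s,\qquad L_j^x(r,s)=(r,0),\qquad S_1(r,s)=(\vartheta r,s),\qquad\psi_1\equiv(\chi,0).$$
Let $B=U_1=I$, and let $L_j^y,K_i,T_i,\psi_2$ be zero. We may take $\bar c^x=\bar c^y=1$ and $\phi=0$, and $\Gamma=\{((0,s),s):s\in\mathbb R\}$. Choose
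$$b_j^x=b_j^y=a_n=\tfrac12,\quad\delta_n=\mu_n=\tfrac13,\quad\eta_{n,i}=\tfrac13\,2^{-i},\quad\gamma_n=\tau_n=0,\quad\nu_n^x=\nu_n^y=\nu_n.$$
Starting from $x_0=x_1=(1,0)$ and $y_0=y_1=0$, we get $y_n=0$ and $x_n=(\zeta_n,0)$, where
$$\zeta_{n+1}=\frac{5+\vartheta}{6}\big(\sigma_n\chi+(1-\sigma_n)(1-\nu_n)\zeta_n\big).$$
The iterates converge to a point of $\Gamma$ exactly when $\zeta_n\to0$. Unless stated otherwise, $\vartheta=\chi=1$, $\kappa=0$ and $\sigma_n=1/(n+1)$.

In (c) and (d) we use the following fact. If $e_{n+1}=(1-\sigma_n)e_n+\varepsilon_n$ with $\sum\sigma_n=\infty$ and $\sum|\varepsilon_n|<\infty$, then $e_n\to0$. Indeed, for $n\ge m$,
$$|e_{n+1}|\le|e_m|\prod_{l=m}^n(1-\sigma_l)+\sum_{l\ge m}|\varepsilon_l|.$$

(a) *Admissible parameters.* For $\nu_n=1$, conditions (C1)–(C4) hold and $\zeta_n=1/n\to0$.

(b) *Nonvanishing $\sigma_n$.* For $\nu_n=1$ and $\sigma_n=1/2$, we have $\zeta_n=1/2$ for all $n\ge2$.

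(c) *Summable $\nu_n$.* For $\nu_n=2^{-n}$, we have $\zeta_n\in[0,1]$. The fact applies to $e_n=\zeta_n-1$ with $\varepsilon_n=-(1-\sigma_n)\nu_n\zeta_n$. So $\zeta_n\to1$.

(d) *The endpoint $\nu_n=2\bar c^x$.* Let $\nu_n=2$. Take $\sigma_n=1/(n+1)$ for odd $n$ and $\sigma_n=1/(n+1)^2$ for even $n$. The fact applies to $e_n=(-1)^n\zeta_n-1$, with $\varepsilon_n=0$ for odd $n$ and $\varepsilon_n=-2\sigma_n$ for even $n$. So $(-1)^n\zeta_n\to1$, and the iterates diverge.

(e) *No bound involving $\kappa$.* Let $\vartheta=-35$, $\chi=0$ and $\nu_n=1/2$. Then $S_1$ is continuous and $\frac{17}{18}$-demicontractive. The choice $a_n=1/2$ satisfies the printed condition $a_n\in(\delta,1-\phi-\delta)$ with $\delta=1/4$. However, $|\zeta_{n+1}|=\frac52(1-\sigma_n)|\zeta_n|\ge\frac54|\zeta_n|$, so the iterates are unbounded.

## 6 Conclusion

When $\Gamma\ne\emptyset$ and (C1)–(C4) hold, the algorithm of Batra et al. converges strongly to the fixed point of $P_\Gamma\psi$, for their full class of spaces and operators. The proof uses one recursion and one subsequence. Along that subsequence the distance to the target approaches its upper limit, which forces the residuals of the whole preceding cycle to vanish.
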